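# Proving Minimax Regret NP-Hard in Uncertain MDPs with Two-State Gadgets

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertain Markov decision process (UMDP) lists several possible models of one environment. Lutz, Vos, Spaan, and Lukina (2026) ask for $k$ policies that minimize worst-case regret over these models, and show that the problem is NP-hard even for $k=1$. We give a two-paragraph proof of this theorem by a reduction from graph 3-coloring. The states are the vertices, the actions are the colors, and each MDP can reach only two states. The argument needs no auxiliary states, numerical thresholds, or computation of discounted sums. It shows that even deciding whether zero regret is attainable is NP-hard. For that question, neither the two reachable states nor the three actions can be reduced on their own unless P = NP.

## 1 Introduction

A planner who does not know which model describes the environment may need one policy to serve several models. The *regret* of a policy in a model is the value it loses against that model's best policy. Lutz et al. (2026) allow $k$ policies to be prepared, of which the best is used once the model is known. Their Theorem 1 states that minimizing worst-case regret is NP-hard, already for one policy.

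Their proof turns each clause of a 3-CNF formula into an MDP that scans a chain of variable states and ends in one of two added sinks. It then follows trajectories along this chain to the first satisfied literal. The following example shows that much less structure is needed.

**Example 1 (Two Rooms).** A robot starts in room $u$. Pressing the red button takes it to room $v$, and its other buttons do nothing. Pressing red in room $v$ incurs a fine. A policy that assigns a button to each room is therefore fined exactly when it assigns red to both rooms.

One such environment forbids one color on one edge of a graph. Taking all edges and all colors expresses graph coloring.

Our contributions are: (i) a short proof of the NP-hardness theorem; (ii) a precise sense in which its gadget is minimal, together with two extensions; and (iii) for completeness, a one-invariant proof of the other theorem of Lutz et al., the correctness of their algorithm KAPS. The proof in (i) does not depend on (ii) or (iii).

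## 2 Related Work

Hardness of finding one policy for several models has been shown for various objectives. We group the closest arguments by technique.

**Reductions from Satisfiability.** Reading a memoryless policy as a truth assignment goes back at least to Littman (1994). Steimle, Kaufman, and Denton (2021) and Brown (2022) prove hardness for average value over several MDPs. Van der Vegt, Jansen, and Junges (2023) use one environment per clause for almost-sure reachability, as Lutz et al. (2026) do for regret. For worst-case discounted cost, Kitamura et al. (2026) use a start state, clause states, and variable states, with optimal cost zero exactly for satisfiable formulas.

We borrow the ideas of one model per constraint and of zero cost for a satisfied constraint. Using one constraint per edge and color is the usual direct encoding of coloring (see Walsh 2000). What we add is the realization of each constraint on its own two vertices, which we have not seen elsewhere.

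**Reductions Using Weighted Sums.** Deterministic memoryless policies are NP-hard to find for multiple objectives in one MDP (Chatterjee, Majumdar, and Henzinger 2006). Delgrange et al. (2020) give a short proof from subset sum, with a start state, two goal states, and probabilities proportional to the input numbers. Min–max regret representatives selection, which corresponds to UMDPs with only absorbing states, is also NP-hard (Dolgui and Kovalev 2012).

These arguments can be adapted to our problem, but they compare weighted sums with a threshold. Subset sum gives only weak NP-hardness, and absorbing states cannot make the zero-regret question hard (Proposition 1).

**Policy Portfolios.** Engelen et al. (2026) study regret-minimizing sets of policies when the possible transition functions form a polytope. In contrast, we consider an explicitly listed finite set of MDPs.

## 3 Preliminaries

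We use the model of Lutz et al. (2026), with rational input data.

**Markov Decision Processes (MDPs).** An MDP $M=(S,A,T,R,\gamma,\mu)$ has finite sets of states $S$ and actions $A$, transition distributions $T(\cdot\mid s,a)$, rewards $R(s,a,s')$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\mu$. A state is *reachable* if some policy visits it with positive probability. It is *absorbing* if no action leaves it.

**Policies.** A policy is a map $\pi:S\to A$. Its value is
$$V(M,\pi)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,\pi(s_t),s_{t+1})\Big],\qquad s_0\sim\mu .$$
The optimal value is $V^\star(M)=\max_\pi V(M,\pi)$.

**Uncertain MDPs.** A UMDP $\mathcal M$ is a finite set of MDPs with common $S$, $A$, and $\gamma$. Transitions, rewards, and initial distributions may differ.

**Regret.** The regret of $\pi$ in $M$ is $\operatorname{reg}(M,\pi)=V^\star(M)-V(M,\pi)\ge0$.

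**Graph Coloring.** A coloring of the vertices of a graph is *proper* if the two ends of every edge have different colors. Deciding whether a simple graph has a proper coloring with three colors is NP-complete (Garey, Johnson, and Stockmeyer 1976). This is the only external result used for Theorem 1. We may assume that the graph has an edge.

## 4 $k$-Adaptable Policy Synthesis

> **Problem 1 ($k$-Adaptable Policy Synthesis; Lutz et al. 2026).** For a UMDP $\mathcal M$ and an integer $k\ge1$, find policies $\pi_1,\dots,\pi_k$ minimizing
> $$\max_{M\in\mathcal M}\ \min_{1\le i\le k}\ \operatorname{reg}(M,\pi_i).\tag{1}$$

### 4.1 Complexity

**Theorem 1 (NP-hardness).** *Problem 1 is NP-hard, even for $k=1$. Moreover, for $k=1$ and every fixed discount factor, it is NP-hard to decide whether the minimum of (1) is zero.*

*Proof.* Given a graph $G$, take its vertices as states and the colors $1,2,3$ as actions, so that policies are colorings. For each edge $uv$, with its ends in any fixed order, and each color $c$, define an MDP $M_{uv,c}$:

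- it starts in $u$;
- action $c$ leads to $v$, and the other actions leave the state unchanged;
- playing $c$ in $v$ has reward $-1$, and all other rewards are $0$.

These MDPs, three per edge, form a UMDP that can be built in polynomial time.

No reward is positive and never playing $c$ earns $0$, so $V^\star(M_{uv,c})=0$. Hence $\pi$ has positive regret in $M_{uv,c}$ exactly when it reaches $v$ and plays $c$ there, that is, when $\pi(u)=c=\pi(v)$. Thus $\pi$ has zero regret in all the MDPs if and only if it is a proper coloring. So the minimum of (1) is zero if and only if $G$ is 3-colorable, and checking whether an optimal policy is proper decides which is the case. $\square$

All probabilities in this reduction are $0$ or $1$ and all rewards are $0$ or $-1$, so the hardness is strong. Unless P = NP, no polynomial-time algorithm approximates the optimal regret within any finite factor, since it would have to find zero regret whenever that is attainable.

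**The Role of Discounting.** Our proof uses only whether a penalty occurs, so the time at which it occurs is irrelevant. This matters for the original reduction, which pays reward $1$ at the first satisfied literal and takes the resulting value to be $1$. With discounting, a reward collected at the $i$-th variable is worth $\gamma^{i-1}$.

For example, Lutz et al. illustrate their reduction with the satisfiable formula $(a\lor b\lor c)\land(\neg a\lor\neg b\lor d)$. Zero regret then requires $a=1$ in the first MDP and $a=0$ in the second, which is impossible. Penalizing the unsatisfied sink instead repairs their argument, so their theorem is unaffected.

### 4.2 Minimality and Extensions

The gadget has two reachable states and three actions. Lowering either number alone makes the zero-regret question easy.

**Proposition 1 (Minimality).** *For $k=1$, one can decide in polynomial time whether the minimum of (1) is zero if either*

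1. *in every MDP, each possible initial state is absorbing; or*
2. *there are two actions and every MDP has at most two reachable states.*

*Proof sketch.* In the first case, the requirements on different states are independent. In the second, they form a 2-SAT instance. Appendix A has the details. $\square$

Theorem 1 places no restriction on the number of actions or on which components of the MDPs vary. The original instances happen to use two actions and vary only the transitions. A slightly longer gadget recovers these features, and padding handles larger $k$.

**Proposition 2 (Extensions).** *Deciding whether the minimum of (1) is zero remains NP-hard*

1. *for every fixed $k\ge1$; and*
2. *for $k=1$, two actions, and deterministic MDPs with a common initial state and reward function.*

*Proof sketch.* For the first claim, force the $k$ policies to serve $k$ separate copies of the instance. For the second, let the gadget pass through the three variables of a clause. Appendix B has the details. $\square$

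## 5 Algorithm for $k$-Adaptable Policy Synthesis

Lutz et al. prove KAPS correct through five lemmas and a proposition on partitions. We restate the algorithm and observe that the standard branch-and-bound invariant (see Lawler and Wood 1966) covers both of its levels. The algorithm and its bounds are theirs.

### 5.1 Nested Branch-and-Bound

Both levels keep a value $U$ and a queue of nodes, which initially holds the root. Each node represents a set of solutions. An iteration removes one node from the queue:

- A leaf is evaluated.
- Any other node is discarded if its bound is at least $U$, and is otherwise replaced by its children.

Whenever an evaluation or a heuristic produces a solution of cost below $U$, that solution is stored and $U$ becomes its cost. The search stops when no queued node has a bound below $U$.

**Policy Search.** The input is a subset $\mathcal M'\subseteq\mathcal M$ and an initial cutoff $U$. Solutions are policies, with cost $\max_{M\in\mathcal M'}\operatorname{reg}(M,\pi)$, where an empty maximum is $0$.

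A node $N$ restricts the allowed actions, and a leaf allows just one policy. The two children force or forbid an allowed action at a state with several allowed actions. The bound is $\max_{M\in\mathcal M'}(V^\star(M)-V_N^\star(M))$, where $V_N^\star$ is the optimal value under the restrictions. When used as a lower bound, a finished or interrupted search reports the minimum of $U$ and its queued bounds.

**Partition Search.** A solution consists of an assignment $g:\mathcal M\to\{1,\dots,k\}$ and policies $\pi_1,\dots,\pi_k$. Its cost is $\max_M\operatorname{reg}(M,\pi_{g(M)})$. The search starts with a heuristic solution and its cost $U$.

A node fixes part of $g$, and its children assign one more MDP to each group in turn. Its bound is the largest value reported by policy searches on selected subsets of its groups. At a leaf, policy search runs on each group with cutoff $U$, and the largest returned value is taken.

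### 5.2 Correctness

**Theorem 2 (Correctness of KAPS; Lutz et al. 2026).** *Without an overall time limit, KAPS halts and its policies minimize (1).*

*Proof outline.* At both levels, every solution of cost below $U$ stays in some queued node. Appendix C gives the full proof. $\square$

## 6 Conclusion and Outlook

Minimax-regret synthesis contains graph coloring directly. Policies are colorings, and each MDP penalizes one color on one edge. This proves NP-hardness with deterministic MDPs that each reach two states. The reduction concerns the worst case, and a natural next question is which patterns of overlap between the MDPs' reachable states make synthesis tractable.

## References

Aspvall, B.; Plass, M. F.; and Tarjan, R. E. 1979. A Linear-Time Algorithm for Testing the Truth of Certain Quantified Boolean Formulas. *Information Processing Letters* 8(3).

Brown, W. 2022. Learning in Multi-Player Stochastic Games. arXiv:2210.14280.

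Chatterjee, K.; Majumdar, R.; and Henzinger, T. A. 2006. Markov Decision Processes with Multiple Objectives. In *STACS*.

Delgrange, F.; Katoen, J.-P.; Quatmann, T.; and Randour, M. 2020. Simple Strategies in Multi-Objective MDPs. In *TACAS*. arXiv:1910.11024.

Dolgui, A.; and Kovalev, S. 2012. Min-Max and Min-Max (Relative) Regret Approaches to Representatives Selection Problem. *4OR* 10.

Engelen, K.; Junges, S.; Pérez, G. A.; and Suilen, M. 2026. Adaptive Policy Portfolios for Robust Markov Decision Processes. arXiv:2608.17929.

Garey, M. R.; and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Garey, M. R.; Johnson, D. S.; and Stockmeyer, L. 1976. Some Simplified NP-Complete Graph Problems. *Theoretical Computer Science* 1(3).

Kitamura, T.; Ghosh, A.; Ayoub, A.; Chu, T. D.; and Szepesvári, C. 2026. Revisiting Subgradient Dominance in Robust MDPs: Counterexamples, Hardness, and Sufficient Conditions. arXiv:2604.21177.

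Lawler, E. L.; and Wood, D. E. 1966. Branch-and-Bound Methods: A Survey. *Operations Research* 14(4).

Littman, M. L. 1994. Memoryless Policies: Theoretical Limitations and Practical Results. In *From Animals to Animats 3*.

Lutz, S.; Vos, D.; Spaan, M. T. J.; and Lukina, A. 2026. Optimizing Minimax Regret in Uncertain MDPs with Small Sets of Policies. arXiv:2608.02509.

Steimle, L. N.; Kaufman, D. L.; and Denton, B. T. 2021. Multi-Model Markov Decision Processes. *IISE Transactions* 53(10).

van der Vegt, M.; Jansen, N.; and Junges, S. 2023. Robust Almost-Sure Reachability in Multi-Environment MDPs. In *TACAS*. arXiv:2301.11296.

Walsh, T. 2000. SAT v CSP. In *CP*.

## A Proof of Proposition 1

*Case 1.* Here $V(M,\pi)=\sum_s\mu(s)R(s,\pi(s),s)/(1-\gamma)$. So $\pi$ has zero regret in $M$ exactly when it takes a reward-maximizing action in every state with $\mu(s)>0$. For each state, intersect these sets of actions over the MDPs that can start there. A zero-regret policy exists if and only if no intersection is empty.

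*Case 2.* Regard the action at each state as a Boolean variable. The value in each MDP depends on at most two variables. Evaluate their at most four assignments, each by a linear system with at most two unknowns. Exclude every suboptimal assignment by a clause with at most two literals. The zero-regret policies are exactly the solutions of the resulting formula, and 2-SAT is solvable in linear time (Aspvall, Plass, and Tarjan 1979). $\square$

## B Proof of Proposition 2

*Claim 1.* Add absorbing states $z_1,\dots,z_k$ to the construction of Theorem 1. Say that a policy has *type $j$* if it plays $1$ in $z_j$ and $2$ in every other $z_i$. A policy has at most one type.

Replace each $M_{uv,c}$ by $k$ copies $M_{uv,c,j}$. Copy $j$ starts uniformly in $\{u,z_1,\dots,z_k\}$. In each $z_i$, it gives reward $0$ to the action prescribed by type $j$ and $-1$ to the others. Its optimal value is $0$. A policy attains this value exactly when it has type $j$ and does not color both $u$ and $v$ with $c$.

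If $k$ policies make (1) zero, all $k$ types occur among them, so each occurs exactly once. The policy of type $1$ then has zero regret in every $M_{uv,c,1}$ and is a proper coloring. Conversely, extending a proper coloring by each of the $k$ types makes (1) zero.

*Claim 2.* This is a shortened form of the reduction of Lutz et al. Satisfiability is NP-complete for CNF formulas with three distinct variables per clause (Garey and Johnson 1979). Take as states the variables, an initial state $s_0$, and an absorbing state $\bot$. The actions are the truth values. The reward is $-1$ in $\bot$ and $0$ elsewhere.

For a clause on variables $x,y,z$, the MDP has the path $s_0\to x\to y\to z\to\bot$. Both actions take the first step. Each later step is taken only by the action that falsifies the clause's literal on the current variable. All other transitions are self-loops.

A policy reaches $\bot$ exactly when it falsifies the clause. Hence the optimal value is $0$, and the policies with zero regret in all MDPs are exactly the satisfying assignments. $\square$

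## C Proof of Theorem 2

Consider either level, with initial value $U_0$ and least solution cost $\mathrm{OPT}$. Suppose that

- (a) no solution in a node costs less than the node's bound; and
- (b) after a leaf is evaluated, none of its solutions costs less than $U$.

Then between iterations, *every solution of cost below $U$ lies in a queued node*. This holds initially. It survives lowering $U$, and it survives branching because the children cover their parent. It survives discarding by (a) and evaluating a leaf by (b).

By the invariant and (a), the minimum of $U$ and the queued bounds is always at most $\mathrm{OPT}$. The search tree is finite and each node is processed at most once, so the search stops, and at that point $U\le\mathrm{OPT}$. Since $U$ is either $U_0$ or the cost of a stored solution, finally $U=\min(U_0,\mathrm{OPT})$. An optimal solution is stored whenever $\mathrm{OPT}<U_0$.

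*Policy search.* Write $r(\mathcal M')$ for the least cost of a policy on $\mathcal M'$. Condition (a) holds because $V(M,\pi)\le V_N^\star(M)$ for every policy allowed by $N$. Condition (b) holds because a leaf's only policy is evaluated exactly. Thus policy search returns $\min(U_0,r(\mathcal M'))$, and its reported lower bounds never exceed $r(\mathcal M')$.

*Partition search.* Condition (a) follows because $r$ cannot decrease when MDPs are added. A leaf with groups $\mathcal M_1,\dots,\mathcal M_k$ has least cost $\max_i r(\mathcal M_i)$ and is evaluated as
$$\max_i\min\big(U,r(\mathcal M_i)\big)=\min\big(U,\max_i r(\mathcal M_i)\big).$$
If this is below $U$, every call returns an optimal policy for its group, and the resulting solution is stored. This proves (b). The search starts with a stored solution of cost $U_0$, so it ends with a solution of least cost.

For fixed policies, the least cost over all assignments $g$ equals (1), since each MDP can be assigned to its best policy. Hence the returned policies minimize (1). $\square$
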